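# An Approximation Scheme and a Duality Theory for the Layout of Pipe Networks with Pressure Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the joint choice of the layout and the diameters of a single-source pipe network with a prescribed minimal pressure at every terminal. Diameters are continuous, pressure loss and cost follow power laws with economies of scale, and pipes may cross without being joined. In Euclidean space of fixed dimension, for fixed $\varepsilon>0$, a randomized algorithm meets all the pressure constraints exactly at expected cost at most $1+\varepsilon$ times the minimum. It uses $n^{1+o(1)}$ real operations for $n$ terminals. We also show that the optimal value of this nonconvex problem exceeds that of its dual by a factor depending only on the flow law, at most $3\sqrt3/2$ for the quadratic law. In finite metric spaces this leads to a constant-factor algorithm.

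**Key Words:** Pipe Networks, Duality, Approximation Schemes

## 1. Introduction

The first example in the duality theory of Ben-Tal, Barzilai and Charnes [4] is the sizing of a tree-shaped fluid network. With the pressure drops $x_e$ as variables, one minimizes $\sum_e a_ex_e^{-\beta}$ under one linear constraint for each terminal. This program is convex, and it has an explicit, essentially unconstrained dual.

In [4] the tree is given. A designer must also choose the tree and the positions of its junctions. This *layout problem* goes back to Rothfarb et al. [15] and to Bhaskaran and Salzborn [5], and it is not convex. Recent work on network design under pressure constraints uses mixed-integer nonlinear programming [6], [13].

Approximation guarantees are known when the cost of a pipe depends only on its length and flow, as in Gilbert's model [9], [18]. With one source there are constant-factor algorithms in metric spaces [11], [17]. For Euclidean buy-at-bulk problems with polynomially bounded demands there are quasi-polynomial approximation schemes [7], and there is a polynomial scheme for one cable type of moderate capacity [1]. These models have no pressures. We know of no published polynomial approximation scheme for the problem with pressures.

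This paper treats one source and continuous diameters. Cost and pressure loss are pure power laws, under which cost at a fixed drop is strictly concave in the flow. Pipes may cross or run side by side without being joined. Demands and pressure requirements are arbitrary, and may differ between terminals. We prove that:

1. the duality gap of the layout problem is bounded by an explicit factor (Theorem 4.3);
2. in finite metric spaces, a constant-factor solution can be found in polynomial time (Theorem 4.5);
3. in $R^d$, with $d$ and $\varepsilon$ fixed, a feasible network of expected cost at most $1+\varepsilon$ times the minimum can be found in $n^{1+o(1)}$ operations (Theorem 7.1).

The last is the main result. Its proof has two parts. Section 5 uses the dual objective of [4] to show that every route may be forced through the centres of a hierarchy of cubes. Flows meeting at a centre may need different pressures, so they cannot all be merged. Section 6 shows that $O((\log n)^{0.94})$ separate junctions at each centre suffice, which is few enough for dynamic programming.

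Randomly shifted dissections come from Arora [2], and the device of cutting at every $m$-th level from Baker [3]. The node prices used below are, up to normalization, Santambrogio's landscape function [16]. Section 6 uses the idea of small convex Pareto sets [8].

## 2. The Layout Problem and Its Dual

The ambient space is $R^d$ or a finite metric space. We are given a source $o$ and a set $S$ of $n\ge2$ terminals. Terminal $i$ has a position $p_i\ne o$, a demand $q_i>0$, and an *allowance* $b_i>0$, the largest permitted drop between $o$ and $i$. For gases, drops refer to squared pressures.

A *layout* is a finite tree rooted at $o$, whose leaves are the terminals and whose nodes are placed at points of the space. Several nodes may occupy the same point. The path from $o$ to $i$ is the *route* of $i$. A pipe (edge) $e$ has length $L_e$, and its flow $Q_e$ is the total demand below it.

A pipe of diameter $D$ has drop $x=LQ^r/D^\theta$ and costs $LD^\gamma$. Eliminating $D$, its cost is

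$$c_e=L_e^{1+\beta}Q_e^\alpha x_e^{-\beta},\qquad \beta=\gamma/\theta,\quad \alpha=r\beta .\tag{2.1}$$

**We assume throughout that $\beta>0$ and $0<\alpha<1$.** Pipes of length zero cost nothing and may be given drop zero.

A *network* is a layout together with drops. Let $\pi(v)$ denote the total drop from $o$ to $v$. The layout problem is

$$\text{(P)}\qquad \min\Big\{\sum_e c_e:\ \pi(i)\le b_i\ \text{ for all } i\in S\Big\}$$

over all networks. Its value is $\mathrm{OPT}$, and $\mathrm{OPT}(B)$ is the value for a subset $B\subset S$. Constants in $O(\cdot)$ depend only on $\alpha,\beta,d$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

Along any path, Hölder's inequality gives

$$\sum L_e^{1+\beta}x_e^{-\beta}\ \ge\ \Big(\sum L_e\Big)^{1+\beta}\Big(\sum x_e\Big)^{-\beta}.\tag{2.2}$$

Hence junctions with one child can be suppressed, leaving finitely many trees. In $R^d$ the junctions can be projected onto the convex hull of the source and the terminals. The minimum is therefore attained.

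We use three operations freely. Dividing all drops by $\kappa$ multiplies the cost by $\kappa^\beta$. A network can be *restricted* to a subset of its terminals, keeping its drops. Networks for disjoint sets of terminals can be joined at the source.

The *price* of a pipe is $z_e=c_e/Q_e$, and $z(v)$ is the sum of the prices from $o$ to $v$. Thus the network costs $\sum_iq_iz(i)$. By concavity, pipe $e$ with the same drop and a new flow $Q'$ costs

$$c_e(Q'/Q_e)^\alpha\le(1-\alpha)c_e+\alpha z_eQ'.\tag{2.3}$$

Nothing is lost by excluding loops (cf. [19]). In a looped network, keep the pressures and send all demands along a tree of lowest-priced directed paths. By (2.3) the cost does not increase.

### The Dual Problem

For multipliers $y\ge0$, let $Y_e$ be the sum of the $y_i$ below $e$. Put

$$\mu=\frac{\alpha}{1+\beta},\qquad \nu=\frac{\beta}{1+\beta},\qquad s=\mu+\nu<1,$$

$$H(T,y)=\sum_{e\in T}L_eQ_e^\mu Y_e^\nu,\qquad \Phi(y)=\inf_T H(T,y).$$

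For a fixed layout $T$, minimizing the Lagrangian over the drops gives $(1+\beta)\beta^{-\nu}H(T,y)-\langle b,y\rangle$. Up to the sign of $y$, this is the dual objective (3.5) of [4]. The dual of (P) is therefore

$$\text{(D)}\qquad \sup_{y\ge0}\big\{(1+\beta)\beta^{-\nu}\Phi(y)-\langle b,y\rangle\big\}
=\sup_{y\ge0,\ y\ne0}\Phi(y)^{1+\beta}\langle b,y\rangle^{-\beta}.$$

The second form follows by optimizing along rays. By Hölder's inequality, a feasible network of cost $c$ with layout $T$ satisfies

$$H(T,y)\le c^{1-\nu}\langle b,y\rangle^{\nu}.\tag{2.4}$$

Finally, direct substitution shows that for $t>0$ and $Y_e>0$,

$$x_e=tL_eQ_e^\mu Y_e^{\nu-1}\ \Longrightarrow\ c_e=t^{-\beta}L_eQ_e^\mu Y_e^\nu,\quad Y_ex_e=tL_eQ_e^\mu Y_e^\nu .\tag{2.5}$$

## 3. Examples of Layout Problems

**Example 1:** *Gas.* The Weymouth law has $r=2$, $\theta=16/3$. With cost proportional to diameter, as in [4], we get $\alpha=3/8$.

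**Example 2:** *Water.* The Hazen–Williams law has $r=1.852$, $\theta=4.87$. Then $\alpha<1$ for every $\gamma\le2$.

**Example 3:** *Laminar flow.* Here $r=1$, $\theta=4$. With cost proportional to volume, $\alpha=\beta=1/2$.

**Example 4:** *Merging can be harmful.* Place two terminals at the same point, at distance 1 from $o$. Let $(q_1,b_1)=(1,1)$ and $(q_2,b_2)=(t^{1/r},t)$, with $t$ small. Two separate pipes cost 2, while one common pipe costs at least $t^{-\beta}$. So the amount of flow through a point does not describe the state of the network there.

## 4. Duality Theory

For a feasible network of cost $c$, call $w_i=q_iz(i)>0$ the *share* of $i$, and $y_i=w_i/b_i$ the *share multipliers*. Then $\langle b,y\rangle=c$, and (2.4) gives $H(T,y)\le c$. Write $w(B)=\sum_{i\in B}w_i$.

**Lemma 4.1:** *The restriction of the network to $B$ costs at most $c\,(w(B)/c)^\alpha$.*

**Proof.** Let $f_e$ be the fraction of $Q_e$ destined for $B$. The restriction costs $\sum c_ef_e^\alpha$, and $\sum c_ef_e=w(B)$. Apply Jensen's inequality. □

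**Lemma 4.2:** *Let $\mathcal N$ be a feasible network of cost $c$, with share multipliers $y$. Let $T'$ be any layout and let $\kappa>1$. There is a proper subset $B$ of $S$ such that*

(i) *$S\setminus B$ can be served feasibly on the restriction of $T'$ at cost at most $\kappa^\beta H(T',y)^{1+\beta}\langle b,y\rangle^{-\beta}$;*

(ii) *the restriction of $\mathcal N$ to $B$ costs at most $\kappa^{-\alpha}c$.*

**Proof.** Choose the drops on $T'$ by (2.5), with $t=\langle b,y\rangle/H(T',y)$. The cost is $H(T',y)^{1+\beta}\langle b,y\rangle^{-\beta}$, and $\sum y_i\pi(i)=\langle b,y\rangle=c$.

Let $B=\{i:\pi(i)>\kappa b_i\}$. Then $w(B)=\sum_By_ib_i\le c/\kappa$. Hence $B\ne S$, and Lemma 4.1 gives (ii). For (i), restrict to $S\setminus B$ and divide the drops by $\kappa$. □

**Theorem 4.3:** *In $R^d$, and in every finite metric space,*

$$\sup(\mathrm D)\ \le\ \mathrm{OPT}\ \le\ \frac{(1+r)^{1+1/r}}{r}\,\sup(\mathrm D).$$

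**Proof.** The first inequality follows from (2.4). For the second, apply Lemma 4.2 to an optimal network, and let $H(T',y)$ tend to $\Phi(y)$. This gives

$$\mathrm{OPT}\le\kappa^\beta\sup(\mathrm D)+\kappa^{-\alpha}\mathrm{OPT}.$$

Take $\kappa^\alpha=1+r$. □

We next reduce $H$ to a function of the flows alone. For $R>1$, the *$R$-classes* are the intervals $[R^{l+U},R^{l+1+U})$, where $l$ runs through the integers and $U$ is uniform in $[0,1)$. For $f\ge0$,

$$E\sum_l f\big((l+U)\ln R\big)=\frac1{\ln R}\int_{-\infty}^{\infty} f(t)\,dt.\tag{4.1}$$

Put $G(T)=\sum_eL_eQ_e^s$. If all the ratios $y_i/q_i$ lie in $[\lambda,R\lambda)$, then on every pipe

$$\lambda^\nu Q_e^s\le Q_e^\mu Y_e^\nu\le R^\nu\lambda^\nu Q_e^s.\tag{4.2}$$

**Lemma 4.4:** *Let $y>0$. Group the terminals by the $R$-class of $y_i/q_i$, and give each group its own restricted copy of $T$. Call a copy of $e$ principal if its class contains $Y_e/Q_e$. Then the non-principal copies contribute $O(H(T,y)/\ln R)$ to $H$ in expectation. For $R=2$, they contribute $O(H(T,y))$ for every $U$.*

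**Proof.** Let $\lambda_e=Y_e/Q_e$, and consider the copy of $e$ in the class $[\lambda,R\lambda)$.

If $\lambda>\lambda_e$, its flow is at most $Y_e/\lambda$. It therefore contributes at most $(\lambda_e/\lambda)^\mu$ times the contribution of $e$.

If $R\lambda\le\lambda_e$, its multiplier sum is at most $R\lambda Q_e$, and the corresponding factor is at most $(R\lambda/\lambda_e)^\nu$.

By (4.1), these factors have expected sum at most $(1/\mu+1/\nu)/\ln R$. For $R=2$ they form two geometric series. □

**Theorem 4.5:** *In a finite metric space, a feasible network of cost $O(\mathrm{OPT})$ can be found in polynomial time.*

**Proof.** We use the following result [11], [17]. For a concave, nondecreasing, piecewise linear $f\ge0$, the minimum of $\sum L_ef(Q_e)$ over single-source layouts can be approximated within a universal constant in polynomial time. Interpolating $Q^s$ at powers of 2, we can thus approximate $\min G$.

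Given $y>0$, do this separately for each 2-class of $y_i/q_i$. By (4.2) and Lemma 4.4, the union $T'$ of these layouts has $H(T',y)=O(\Phi(y))$.

Start with a separate direct pipe to each terminal. By (2.2), this costs at most $n\,\mathrm{OPT}$. Lemma 4.2, with $\kappa=2$ and the layout $T'$ just described, turns a feasible network of cost $c$ into one of cost at most $O(\mathrm{OPT})+2^{-\alpha}c$. Repeat $\lceil\alpha^{-1}\log_2n\rceil$ times. □

## 5. Relay Networks

From now on the space is $R^d$, the source is the origin, and $0<\varepsilon<1$ is fixed. We first bound the ranges of the data.

**Lemma 5.1:** *At the expense of an expected factor $1+O(\varepsilon)$, problem (P) reduces in $O_\varepsilon(n\log n)$ operations to separate problems, with at most $n$ terminals in all, each satisfying:*

(i) *$1/M\le b_i\le1$, where $M=O_\varepsilon(1)$;*

(ii) *$q_i\ge1$ and $\sum q_i\le n^{O_\varepsilon(1)}$;*

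(iii) *$1/2\le\max|p_i|\le2$ and $p_i\in h\mathbb Z^d$, where $h$ is a power of 2 and $1/h\le n^{O_\varepsilon(1)}$;*

(iv) *each point carries $O_\varepsilon(1)$ terminals.*

**Proof.** *Allowances.* Group the terminals by the $M$-class of $b_i$, and give each class $[\lambda,M\lambda)$ a restricted copy of an optimal network. A pipe with gradient $g=x_e/L_e$ costs $Q^\alpha g^{-\beta}$ per unit length.

In the copy for $[\lambda,M\lambda)$, multiply the gradient by $1+\varepsilon\sqrt{\lambda/\pi}$ wherever the original total drop $\pi$ is less than $\lambda$. This adds at most $2\varepsilon\lambda\le2\varepsilon b_i$ to the drop of terminal $i$.

At a given point, only classes with $M\lambda>\pi$ are present, and at most one of them has $\lambda\le\pi$. By (4.1), the others together cost, in expectation, at most

$$\frac1{\ln M}\int_0^\infty(1+\varepsilon e^{t/2})^{-\beta}\,dt$$

times the original cost at that point. Choose $M$ so that this is at most $\varepsilon$. Averaging the gradient over each pipe does not increase the cost. Dividing the drops by $1+2\varepsilon$ restores feasibility.

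*Demands.* Within each group, group again by the $N$-class of $q_i$, and take restricted copies of an optimal network for that group. On a pipe $e$, the highest class present costs at most $c_e$. Any lower class has an upper endpoint $\lambda\le Q_e$ and flow at most $\min(Q_e,n\lambda)$. By (4.1), the lower classes cost in expectation at most

$$\frac{c_e}{\ln N}\int_0^\infty\min(1,ne^{-t})^\alpha\,dt=c_e\,\frac{\ln n+1/\alpha}{\ln N}.$$

Take $\ln N=(\ln n+1/\alpha)/\varepsilon$.

*Positions.* Rescale each group so that $\max b_i=\min q_i=\max|p_i|=1$. Its optimal cost is then at least 1, by (2.2). Move each terminal to a nearest point of $h\mathbb Z^d$.

A network for either set of positions serves the other after we add pipes of length at most $\sqrt d\,h$ and drop $\varepsilon/M$, and divide all drops by $1+\varepsilon$. The added pipes cost at most $n(\sqrt d\,h)^{1+\beta}N^\alpha(M/\varepsilon)^\beta$. This is at most $\varepsilon$ for a suitable $h$ as in (iii). Discard terminals that now lie at the source.

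Finally, round the allowances down to powers of $1+\varepsilon$, doubling $M$, and merge terminals with equal position and allowance. Merging does not increase the optimum: by (2.3), such terminals can all be attached to the one of lowest price. □

Fix one such problem. Its value lies between $2^{-1-\beta}$ and $n^{O_\varepsilon(1)}$. By (2.2), in an optimal network for any subset of its terminals, all routes have length at most $n^{O_\varepsilon(1)}$.

Let $m\geq 1$ be an integer, to be chosen depending on $\varepsilon$ but not on the instance. Choose $k_0$ uniformly in $\{0,\dots,m-1\}$, and put

$$\rho_j=2^{jm-k_0}h\qquad(0\le j\le J).$$

Take $J=O_\varepsilon(\log n)$ so large that, for every $k_0$, $\rho_J$ exceeds the above bound on the routes. **Each power of 2 occurs among the $\rho_j$ with probability at most $1/m$.**

Choose $\xi$ uniformly in $[0,\rho_J)^d$, and write $\omega=(k_0,\xi)$. The *cells of level $j$* are the half-open cubes of the grid $\xi+\rho_j\mathbb Z^d$. A cell of level $j>0$ has $2^{md}$ children. A cell of level 0 contains $O_\varepsilon(1)$ terminals.

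**Definition 5.2:** A *relay layout* is a layout cut, at nodes called *stations*, into subtrees called *pieces*. Every station and every piece belongs to a cell, subject to these rules:

(a) A station lies at the centre of its cell. Cells of level $J$ have no stations.

(b) The top of a piece of the cell $C$ is the source or a station of $C$.

(c) The leaves of a piece of $C$ are stations of children of $C$ or, if $C$ has level 0, terminals in $C$.

A piece need not stay inside its cell. Restrictions and unions of relay layouts are relay layouts. Let $\mathrm{OPT}_\omega(B)$ be the infimum of the costs of feasible relay networks for $B$.

We regard a layout $T$ as a metric tree, contracting pipes of length zero. For a point $u\in T$, let $t(u)$ be its depth, that is, its distance from $o$ along $T$. Let $Q(u)$ be the flow at $u$. For a terminal $i$ below $u$, put $\tau_i(u)=t(i)-t(u)$, and define

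$$Q_k(u)=\sum\{q_i:\ i\text{ below }u,\ \ 2^k\le\tau_i(u)<2^{k+1}\}.$$

The next lemma says that at a typical point, most of the flow has roughly the same distance left to travel.

**Lemma 5.3:** *There is a piecewise constant integer function $k(u)$, with $2^{k(u)}$ at most the length of the longest route, such that*

$$\int_T\sum_k\big(1+|k-k(u)|\big)\,Q_k(u)^s\,du=O(G(T)).$$

**Proof.** For each integer $l$, the set where $2^l\le Q(u)<2^{l+1}$ is a union of disjoint downward paths, since it cannot contain two branches leaving the same point. Call these paths the *trunks of rank $l$*. A route meets at most one trunk of each rank, and ranks increase towards the source.

Let $\ell(u)$ be the length of the trunk through $u$, and let $k(u)=\lfloor\log_2\ell(u)\rfloor$. We first show that

$$\sum_iq_i\int_{\text{route of }i}Q^{s-1}\max(\tau_i/\ell,\ \ell/\tau_i)^{1/2}\,du=O(G(T)).\tag{5.1}$$

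Consider the part where $\tau_i\le\ell$. The terminals using a trunk of rank $l$ and length $\ell$ have total demand less than $2^{l+1}$. Their contribution on that trunk is at most

$$2^{l+1}\,2^{l(s-1)}\int_0^\ell(\ell/\tau)^{1/2}d\tau=4\ell\,2^{ls}.$$

Summing over the trunks gives at most $4G(T)$.

Where $\tau_i>\ell$, bound the square root by $\tau_i/\ell$. Let $\ell_{il}$ be the length of the route of $i$ within rank $l$. On that portion, $\ell_{il}\le\ell$ and $\tau_i\le\sum_{l'\le l}\ell_{il'}$. Since $s<1$, terminal $i$ contributes at most

$$q_i\sum_l2^{l(s-1)}\sum_{l'\le l}\ell_{il'}
=O\Big(q_i\sum_{l'}2^{l'(s-1)}\ell_{il'}\Big)
=O\Big(q_i\int_{\text{route of }i}Q^{s-1}du\Big).$$

The quantities in the last bracket sum to $G(T)$. This proves (5.1).

Now put $\Delta=|k-k(u)|$. According as $Q_k\le2^{-\Delta/4}Q$ or not, $Q_k^s$ is bounded by the first or the second term of

$$2^{-s\Delta/4}Q^s+2^{(1-s)\Delta/4}Q^{s-1}Q_k .$$

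Multiply by $1+\Delta$ and sum over $k$. The first terms give $O(Q^s)$. The second terms give $O(\sum_k2^{\Delta/2}Q^{s-1}Q_k)$, whose integral is $O(G(T))$ by (5.1). □

**Lemma 5.4:** *Let $T$ be a layout whose routes are shorter than $\rho_J$ for every $k_0$. There is a random relay layout $T'$, made of copies of segments of $T$ and of further pipes called connectors. Some copies are called principal, and all other pipes auxiliary. These have the following properties.*

(i) *Apart from connectors, the new route of a terminal consists of one copy of each segment of its old route. At most one principal copy lies over each point of $T$.*

(ii) *For every $\omega$, $E[G(T')\mid\omega]=O(G(T))$.*

(iii) *Averaging over $\omega$ as well, $E\sum_{\text{auxiliary }e}L_eQ_e^s=O(G(T)/m)$.*

**Proof.** *Construction.* Choose $\zeta$ uniformly in $[0,\rho_J)$. The *$j$-type* of a point $u\in T$ is the cube of the grid $(\xi,\zeta)+\rho_j\mathbb Z^{d+1}$ containing the pair (position of $u$, depth of $u$). It determines the types of higher level.

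For a terminal $i$, let $t_j(i)$ be the largest element of $\zeta+\rho_j\mathbb Z$ not exceeding $t(i)-\rho_j$. It depends only on the $j$-type of $i$, and

$$\rho_j\le t(i)-t_j(i)<2\rho_j .$$

Let $a_j(i)$ be the point of depth $\max(t_j(i),0)$ on the route of $i$. Put $a_{-1}(i)=i$ and $\rho_{-1}=0$. The path from $a_{j-1}(i)$ to $a_j(i)$ is *stage $j$* of $i$. Since $a_J(i)=o$, the stages cover the route.

For each $j$ and each $j$-type, take a fresh copy of the union of the $j$-th stages of the terminals of that type. The type determines a cell $C$ of level $j$. Each component of the copy has a top point $a$.

If $a=o$, attach the component to the source. Otherwise create a station at the centre of $C$. Join it by one connector to the top of the component. Join it by a second connector to the point $a$ in the copy belonging to the corresponding $(j+1)$-type.

All terminals in a component have the same higher types and the same route above $a$. The result is therefore a tree, and it is a relay layout.

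Let $j(u)$ be the least $j$ with $\rho_j>2^{k(u)}$. The principal copy over $u$ is the one belonging to the $j(u)$-type of $u$ itself, if that copy is present. This gives (i).

*Connectors.* Let $\rho_j=2^k$. A point $a$ whose depth lies in $\zeta+\rho_j\mathbb Z$ gives rise to at most $5^d$ stations of level $j$. Their connectors have length $O(\rho_j)$ and flow at most $Q_k(a)$.

Averaging over $\zeta$, the connectors of level $j$ contribute $O(\int_TQ_k^s\,du)$ to $G(T')$. By Lemma 5.3, all connectors together contribute $O(G(T))$ for each $\omega$, and $O(G(T)/m)$ on average over $k_0$.

*Copies.* Fix $u$, and call the terminals counted in $Q_k(u)$ *group $k$*. A terminal of group $k$ can pass $u$ in stage $j$ only if $\rho_{j-1}\le2^k\le\rho_j$. There are at most two such $j$, and for each of them the group has at most $5^{d+1}$ types.

So each group uses $O(1)$ copies over $u$. By subadditivity of $Q^s$, the copies over $u$ contribute $O(\sum_kQ_k(u)^s)$ per unit length. With Lemma 5.3 this proves (ii).

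Group $k$ uses only the principal copy, provided that

- no $\rho_j$ lies in the closed interval between $2^k$ and $2^{k(u)}$; and
- the cube in $R^{d+1}$ of side $2^{k+2}$, centred at the position and depth of $u$, lies within one $j(u)$-type.

The first condition fails with probability at most $(1+|k-k(u)|)/m$. If it holds, then $\rho_{j(u)}=2^{k+g}$ for some $g\ge1$, and each value of $g$ has probability at most $1/m$. Given $g$, the second condition fails with probability at most $4(d+1)2^{-g}$.

Hence group $k$ uses an auxiliary copy with probability $O((1+|k-k(u)|)/m)$. Subadditivity and Lemma 5.3 now give (iii). □

Lemma 5.4 says nothing about pressures. The dual objective lets us restore them.

**Proposition 5.5:** *For a suitable $m=O_\varepsilon(1)$, we have $E\,\mathrm{OPT}_\omega(S)\le(1+O(\varepsilon))\,\mathrm{OPT}$.*

**Proof.** We first show that there is a constant $A=O(1)$ with

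$$\mathrm{OPT}_\omega(B)\le A\,\mathrm{OPT}(B)\qquad\text{for all }\omega\text{ and all }B\subset S.\tag{5.2}$$

Take an optimal network for $B$, with layout $T$ and share multipliers $y$. Split it by Lemma 4.4 with $R=2$, and apply Lemma 5.4(ii) to each class. By (4.2), there is a relay layout $T'$ with

$$H(T',y)=O(H(T,y))=O(\mathrm{OPT}(B)).$$

Lemma 4.2, with $\kappa=2$, gives a proper subset $B'$ of $B$ such that

$$\mathrm{OPT}_\omega(B)\le O(\mathrm{OPT}(B))+\mathrm{OPT}_\omega(B'),\qquad \mathrm{OPT}(B')\le2^{-\alpha}\mathrm{OPT}(B).$$

Induction on $|B|$ proves (5.2).

Now take an optimal network for $S$, with layout $T$, shares $w$ and share multipliers $y$. Split it by Lemma 4.4 with a large $R$, and apply Lemma 5.4 to each class, using the same $\omega$. In the resulting relay layout, call a pipe principal if it is principal in both steps, and auxiliary otherwise. Put

$$X=\sum_{\text{auxiliary }e}L_eQ_e^\mu Y_e^\nu .$$

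By the two lemmas, (4.2), and $H(T,y)\le\mathrm{OPT}$, we have for $R\ge2$

$$EX=O\big(1/\ln R+R^\nu/m\big)\,\mathrm{OPT}.$$

Choose $R$, and then $m$, so that $EX\le\varepsilon^{1+1/\alpha}\mathrm{OPT}$.

Give each principal pipe the gradient of its original. These pipes cost at most $\mathrm{OPT}$ together, and they contribute at most $b_i$ to the drop of terminal $i$.

Size the auxiliary pipes by (2.5) with $t=1$. They cost $X$. If they contribute $\pi'_i$ to the drop of $i$, then $\sum y_i\pi_i'=X$.

Let $B=\{i:\pi_i'>\varepsilon b_i\}$, so that $w(B)\le X/\varepsilon$. Serve $S\setminus B$ by the network just built, with drops divided by $1+\varepsilon$. Serve $B$ by means of (5.2) and Lemma 4.1. This gives

$$\mathrm{OPT}_\omega(S)\le(1+\varepsilon)^\beta(\mathrm{OPT}+X)+A\Big(\frac{X}{\varepsilon\,\mathrm{OPT}}\Big)^{\alpha}\mathrm{OPT}.$$

Take expectations and use Jensen's inequality. □

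## 6. Relay Networks with Few Stations

Let $K$ be an integer such that $K>J$ and $n,\ \sum q_i,\ \rho_J\le e^K$. Here and in Section 7, $o(1)$ refers to $K\to\infty$ with $\varepsilon$ fixed, uniformly in the instance. We take $K=O_\varepsilon(\log n)$, and large enough that these terms are below $\varepsilon$.

A route passes up to $K$ stations. Rounding their pressures directly would need about $K$ values per cell, and recording a flow for each value would take on the order of $K\log K$ bits. This is too many for a polynomial algorithm. We use fewer stations by making the rounding errors cancel along each route.

**Proposition 6.1:** *For every feasible relay network of cost $c$, there is a feasible relay network of cost at most $(1+o(1))c$ with at most $P=O(K^{14/15}\log K)$ stations in each cell.*

**Proof.** Put $\delta=K^{-11/10}$ and $\eta=K^{-3/5}$. Give pipes of length zero drop zero. All nodes have $\pi\le1$.

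*A twin network.* Adjoin a second copy of the network, without terminals. Its drops are $\delta x_e$, and its nominal flows are $\delta^{(1+\beta)/\alpha}Q_e$. Its nominal cost is then $\delta c$. Define its prices from these nominal values, so that (2.3) applies to it too. The twin $v^*$ of a station $v$ satisfies

$$\pi(v^*)\le\delta,\qquad z(v^*)=\Gamma z(v),\qquad \Gamma=\delta^{1-(1+\beta)/\alpha}>1,$$

and $\log\Gamma=O(\log K)$.

*Selecting stations.* Fix a cell and consider all its stations, original and twin. We select $O(K^{14/15}\log K)$ of them. We also assign to every station $v$ a random selected station $F(v)$ such that

$$E\,\pi(F(v))\le\pi(v)+\delta,\qquad E\,z(F(v))\le(1+\delta)z(v),\tag{6.1}$$

and such that all possible values of $\pi(F(v))$ lie in an interval of length $\eta$.

Let $v_0$ be an original station of lowest price $z_0$. If $z_0=0$, then $\pi(v_0)=0$, and we take $F\equiv v_0$. Otherwise select $v_0^*$, and put $F(v)=v_0^*$ whenever $z(v)\ge\Gamma z_0$.

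For each remaining $v$, choose a station $v'$ whose pair $(\pi,z)$ is minimal in the coordinatewise order and is at most the pair of $v$. Then $z_0\le z(v')<\Gamma z_0$.

Divide this range of pairs into boxes

$$[a\eta,(a+1)\eta)\times[\bar z,(1+\eta)\bar z),\qquad \bar z=z_0(1+\eta)^l,$$

where $a,l\ge0$ are integers. The minimal pairs form a decreasing sequence, so they meet only $O(\eta^{-1}\log K)$ boxes.

Within each box, map the minimal pairs to the integer points $(\lceil\pi/\delta\rceil,\lceil z/(\delta\bar z)\rceil)$. These lie in a square of side $O(\eta/\delta)$. Their convex hull has $O((\eta/\delta)^{2/3})$ vertices [12]. Indeed, its edges are distinct integer vectors of total length $O(\eta/\delta)$, and $g\ge2$ distinct integer vectors have total length at least a constant times $g^{3/2}$.

Select one station for each vertex. Write the integer point of $v'$ as a convex combination of the vertices in its box, and use the coefficients as the distribution of $F(v)$. Then (6.1) holds, and $F(v)$ stays in one box. The number of selected stations is

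$$O\big(\eta^{-1}(\eta/\delta)^{2/3}\log K\big)=O(K^{14/15}\log K).$$

*Rerouting.* Choose all the $F(v)$ independently. Detach every piece whose top is a station $v$, and hang it from $F(v)$, which occupies the same point. Keep the drops, and delete pipes that carry no flow. We obtain a relay network $\mathcal N'$ that uses only selected stations.

Follow terminal $i$ towards the source. Let $v_0',v_1',\dots$ be the original tops of the successive pieces on its new route, omitting the source. Its new drop and new price are

$$\pi(i)+\sum_j\big[\pi(F(v_j'))-\pi(v_j')\big],\qquad
Z_i=z(i)+\sum_j\big[z(F(v_j'))-z(v_j')\big].$$

The station $v_j'$ has level $j$, and it is determined by the choices at lower levels.

Induction downwards from level $J$, using (6.1), gives $EZ_i\le(1+\delta)^Kz(i)$. Summing (2.3) over the original and twin pipes, we get

$$E\,\mathrm{cost}(\mathcal N')\le(1-\alpha)(1+\delta)c+\alpha\sum_iq_i\,EZ_i\le(1+o(1))c .$$

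Given the earlier terms, each term in the sum for the drop has mean at most $\delta$ and lies in an interval of length $\eta$. By the Azuma–Hoeffding inequality [14], the sum exceeds $K\delta+t$ with probability at most $\exp(-2t^2/(K\eta^2))$.

Take $t=K^{-1/20}$, and let $B$ be the set of terminals whose new drop exceeds $b_i+2K^{-1/20}$. Each terminal belongs to $B$ with probability at most $p=\exp(-2K^{1/10})$.

*Repair.* Serve $S\setminus B$ by $\mathcal N'$, with drops divided by $1+2MK^{-1/20}$.

For $B$, take an independent sample $\mathcal N''$ of the same construction. Each of its routes has at most $K$ pieces, and hence drop at most $K$. Restrict it to $B$ and divide its drops by $KM$, which makes it feasible. By independence and Jensen's inequality on each pipe, its expected cost is at most

$$(KM)^\beta p^\alpha\,E\,\mathrm{cost}(\mathcal N'')=o(1)\,c .$$

The union is feasible, has at most twice the selected number of stations in each cell, and has expected cost at most $(1+o(1))c$. Some outcome attains this bound. □

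## 7. The Approximation Scheme

We count operations on real numbers: arithmetic, comparison, integer part, exponential, logarithm, and drawing a uniform random number.

**Theorem 7.1:** *Fix $d$, $0<\alpha<1$, $\beta>0$ and $\varepsilon>0$. There is a randomized algorithm for problem (P) in $R^d$, with arbitrary positions, demands and allowances, which always returns a feasible network. Its expected cost is at most $(1+\varepsilon)\,\mathrm{OPT}$, and the number of operations is*

$$n\exp\big(O_\varepsilon((\log n)^{0.95})\big)=n^{1+o(1)}.$$

**Proof.** Apply Lemma 5.1, and treat each resulting problem separately. Draw $\omega$. By Propositions 5.5 and 6.1, it suffices to find a feasible network costing at most $1+o(1)$ times as much as any feasible relay network with at most $P$ stations per cell.

*Labels.* Put $\delta_0=K^{-2}$. A *label* for a station is a pair $(\hat\pi,\hat Q)$. Here $\hat\pi\in[0,2]$ is a multiple of $\delta_0$, and $\hat Q\in[1,2e^K]$ is a power of $1+\delta_0$. There are $K^{O(1)}$ labels. Terminal $i$ has the fixed label $(b_i+3K\delta_0,\ q_i)$, and the source has $\hat\pi=0$.

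A *state* of a nonempty cell is a list of at most $P$ labelled stations. The list is empty at level $J$. The *clients* of a cell are the stations of its children or, at level 0, its terminals. There are $O_\varepsilon(P)$ of them.

A *transition* at a cell consists of its state, the states of its nonempty children, and an assignment of each client to a station of the cell or to the source. We require that:

- the value $\hat Q$ of each station is at least the sum of the values $\hat Q$ of its clients;
- the value $\hat\pi$ of each client exceeds that of the node to which it is assigned by at least $\delta_0$.

*Local problems.* A station or the source, together with its $p\ge1$ clients in a transition, defines a small instance of (P). The demands are the values $\hat Q$, and the allowances are the differences of the values $\hat\pi$.

Enumerate the $p^{O(p)}$ trees in which no junction has a single child. Each has at most $2p$ pipes. Require every drop to be at least $\delta_0/(4p)$.

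For a fixed tree, the cost is jointly convex in the junction positions and the drops, because $|u|^{1+\beta}x^{-\beta}$ is the perspective of a convex function. The junctions may be confined to a cube of side $e^{O(K)}$ containing all the given points. The feasible set then contains a ball of radius $K^{-O(1)}$, and the objective is at most $e^{O(K)}$ on it. The ellipsoid method [10] therefore finds a feasible solution with additive error $e^{-2K}$ in $K^{O(1)}$ operations.

The cost of a transition is the sum of the computed costs of its local problems. Working upwards from level 0, compute for each cell and state the cheapest consistent choice of transitions in that cell and its descendants.

*Feasibility.* Join the local solutions of the cheapest overall choice, and delete unused pipes. By induction, the true flow at each station is at most its $\hat Q$, and the true total drop at each station or terminal is at most its $\hat\pi$. So the true cost is at most the computed cost. Dividing the drops by $1+3M/K$ makes the network feasible.

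*Cost.* Take a feasible relay network of cost $c$, with at most $P$ stations per cell. Combine pieces that have the same cell and the same top. Label a station $v$ of level $j$ with

$$\hat\pi(v)=\delta_0\big(\lceil\pi(v)/\delta_0\rceil+2(J-j)\big).$$

Define $\hat Q(v)$ from the bottom up, as the least admissible value that is at least the sum over its clients. Then $\hat Q(v)\le(1+\delta_0)^KQ(v)$.

Within each piece, the difference of the values $\hat\pi$ between a leaf and the top exceeds the true drop by at least $\delta_0$. Hence we can suppress junctions with one child and add $\delta_0/(4p)$ to each drop. This gives a feasible solution of the local problem, costing at most $(1+\delta_0)^{K\alpha}$ times as much as the piece.

At most $nK(P+1)$ local problems occur. The computed optimum is therefore at most

$$(1+\delta_0)^{K\alpha}c+nK(P+1)e^{-2K}=(1+o(1))c,$$

since $n\le e^K$ and $c\ge2^{-1-\beta}$.

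*Running time.* Over all the problems produced by Lemma 5.1, there are at most $nK$ nonempty cells. Each has $\exp(O_\varepsilon(P\log K))$ transitions, and each transition is evaluated within a bound of the same form. Finally,

$$P\log K=O(K^{14/15}\log^2K)=O_\varepsilon\big((\log n)^{0.95}\big).$$

The expected cost is at most $(1+O(\varepsilon))\,\mathrm{OPT}$. Replacing $\varepsilon$ by a constant multiple completes the proof. □

## 8. Examples 1–4 Revisited

**Examples 1–3:** Here $\alpha<1$, so Theorems 4.3, 4.5 and 7.1 apply. The ratio of the optimal design cost to the dual value is at most $3\sqrt3/2<2.6$ for gas, less than $2.72$ for water, and at most 4 for laminar flow. These bounds do not depend on the geometry, the number of terminals, or the diameter exponents $\theta$ and $\gamma$, as long as $\alpha<1$. We do not claim that they are sharp.

**Example 4:** The two terminals fall into different allowance classes when $t<1/M$, so Lemma 5.1 gives them separate pipes. Within one class, flows through the same centre may still need different pressures, and Proposition 6.1 bounds the number of stations they require.

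The constants in Theorem 7.1 are very large, so it is a statement about complexity rather than a practical design procedure. Its proof uses the power law (2.1) throughout. It does not cover fixed charges per unit length, a finite catalogue of diameters, or a prohibition on crossings in the plane.
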